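# Bennett-type Generalization Bounds: Exact Exponent and Optimal Range of Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Bennett's inequality for a single function extends to an entire class of bounded functions once the deviation exceeds an explicit threshold. The resulting generalization bound has no prefactor, and its exponent is Bennett's, with the true variance, up to a factor arbitrarily close to one. The threshold is computed from the $\ell_1$ uniform entropy number, with no regularity assumption. The result strengthens the bound of Zhang [2013], as well as the bound obtained from Bousquet's inequality and the local maximal inequalities of Giné–Koltchinskii and van der Vaart–Wellner. We also prove that, whenever the threshold is below the standard deviation, it is optimal up to absolute constants for every entropy profile that is at least $\ln^2(e/r)$. For polynomial and logarithmic profiles it is optimal in all regimes. The upper bound rests on a new comparison between $\ell_q$ and $\ell_1$ entropies, and the lower bound on cliques of random graphs.

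## 1 Introduction

A generalization bound controls the largest discrepancy between the empirical risk and the expected risk over a function class. It is usually obtained by joining a deviation inequality to a measure of complexity, such as the uniform entropy number (UEN).

Bennett's inequality [Bennett, 1962] is a natural choice when the variance is small, since it describes both the Gaussian and the Poisson range of deviations. Zhang [2013] gave a UEN-based bound involving Bennett's function. Talagrand [1996] and Bousquet [2002] proved Bennett-type concentration of the largest discrepancy around its mean. Giné and Koltchinskii [2006] and van der Vaart and Wellner [2011] bounded that mean by the variance and the $\ell_2$ UEN. Small variances have also been studied for VC classes of sets [Alexander, 1987] and for VC-major classes [Baraud, 2016]. Without variance information, Alon et al. [2026] recently found the optimal bound in terms of the fat-shattering dimension at one scale.

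### 1.1 Motivation

For a general class, these results do not recover the exponent that Bennett's inequality gives for one function. The variance does not appear in Zhang's bound. In Bousquet's inequality the mean discrepancy is added to the variance, which removes most of the Poisson logarithm when the variance is small. We ask from which deviation onward a class of given entropy obeys Bennett's inequality itself.

### 1.2 Overview of Main Results

The paper has three parts.

1. **Deviation inequality.** We bound local $\ell_q$ entropy by a multiple of $q^2$ times the $\ell_1$ UEN. This yields a Poisson tail for the largest number of sample points at which a member of the class is large (Theorems 3.1 and 3.2).
2. **Generalization bound.** We define a threshold $\xi_N$ and prove that, above a constant multiple of it, the whole class obeys Bennett's inequality with an arbitrarily small relative loss in the exponent (Theorem 4.2). This is the main result.
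3. **Optimality and rates.** We construct classes whose mean discrepancy is of order $\xi_N$ (Theorem 5.1), and we evaluate $\xi_N$ for the usual profiles (Corollary 6.1).

### 1.3 Organization of the Paper

Section 2 fixes notation and states the earlier bounds. Sections 3 and 4 contain the deviation inequality and the generalization bound. Section 5 treats lower bounds, Section 6 treats rates, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathbf z_1,\dots,\mathbf z_N$ be i.i.d. with distribution $\mathrm P$ on $\mathcal Z$. Let $\mathcal F$ be a countable class of measurable loss functions with range $[0,1]$; other bounded ranges follow by rescaling. Write $\mathrm Ef=\int f\,d\mathrm P$, $\mathrm E_Nf=\frac1N\sum_{i}f(\mathbf z_i)$ and
$$\Delta_N:=\sup_{f\in\mathcal F}|\mathrm Ef-\mathrm E_Nf|.$$
Fix $\sigma\in(0,1/2]$ with $\operatorname{Var}f\le\sigma^2$ for all $f\in\mathcal F$. The letters $C,c$ denote positive absolute constants that may change from line to line.

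Put $\Gamma(x):=x-(1+x)\ln(1+x)$. For $x>0$, the function $-\Gamma$ is convex, $-\Gamma(x)/x^2$ decreases, and $\frac x2\ln(1+x)\le-\Gamma(x)\le\frac{x^2}2$. Bennett's inequality for one function reads
$$\Pr\{\mathrm E_Nf-\mathrm Ef>\xi\}\le\exp\{N\sigma^2\,\Gamma(\xi/\sigma^2)\}.\tag{1}$$

### 2.2 Complexity Measures of Function Classes

Let $\mathcal N_p(\mathcal F,r,n)$ be the largest covering number of $\mathcal F$ at radius $r$ in $L_p(Q)$, over all empirical measures $Q$ of $n$ points. Its logarithm is the $\ell_p$ UEN.

**Definition 2.1** *An entropy profile of $\mathcal F$ is a nonincreasing function $H:(0,1]\to[1,\infty]$ such that*
$$\ln\mathcal N_1(\mathcal F,r,n)\le H(r)\quad\text{for all }r\text{ and }n.\tag{2}$$

The proofs use a packing version. For a class $\mathcal G$ of bounded measurable functions, let $D(\mathcal G,r)$ be the supremum of $1+\ln m$ over all probability measures $Q$ and all $g_1,\dots,g_m\in\mathcal G$ whose pairwise $L_1(Q)$ distances exceed $r$. It does not increase on passing to a subclass, subtracting a fixed function, or composing with a 1-Lipschitz map.

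Let $\mathcal F_0:=\{f-\mathrm Ef:f\in\mathcal F\}$. Distances in $L_1(Q)$ between centered functions are at most twice the distances in $L_1((\mathrm P+Q)/2)$ between the original ones. By the law of large numbers, a finite separated set remains separated for some empirical measure. Hence
$$D(\mathcal F_0,4r)\le1+H(r)\le2H(r).\tag{3}$$

### 2.3 Existing Generalization Bounds

Theorem 4.1 of Zhang [2013] states that, for $0<\xi\le1$ and $N\ge8/\xi^2$,
$$\Pr\{\Delta_N>\xi\}\le8\,\mathcal N_1(\mathcal F,\xi/8,2N)\exp\{N\Gamma(\xi/8)\}.\tag{4}$$

Stronger bounds come from combining two results. First, if $H$ bounds the larger $\ell_2$ UEN, then Theorem 2.1 of van der Vaart and Wellner [2011], which builds on Giné and Koltchinskii [2006], gives
$$\mathrm E\Delta_N\le C\Big(\frac{J(\sigma)}{\sqrt N}+\frac{J(\sigma)^2}{N\sigma^2}\Big),\qquad J(\sigma):=\int_0^\sigma\sqrt{H(r)}\,dr.\tag{5}$$
Second, for any countable class with $|f-\mathrm Ef|\le b$ and variances at most $\sigma^2$, and any $v\ge\sigma^2+2b\,\mathrm E\Delta_N$, Bousquet [2002] proved
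$$\Pr\{\Delta_N\ge\mathrm E\Delta_N+t\}\le\exp\Big\{\frac{Nv}{b^2}\Gamma\Big(\frac{bt}v\Big)\Big\}\le\exp\Big\{-\frac{Nt^2}{2v+2bt/3}\Big\}.\tag{6}$$
The refined rate functions of Marchina [2019] also carry a correction governed by expected suprema.

## 3 Bennett-type Deviation Inequalities

We begin with a comparison of entropies.

**Theorem 3.1** *For every $\theta\in(0,1)$ there is a constant $A_\theta\ge1$ with the following property. Let $q\ge2$, let $Q$ be a probability measure, and let $\mathcal G$ be a class of bounded nonnegative functions with $\int g^q\,dQ\le r^q$. Then there is $\mathcal G_0\subset\mathcal G$ with*
$$\ln|\mathcal G_0|\le A_\theta\,q^2\,D\Big(\mathcal G,\frac r{A_\theta q}\Big)$$
*such that every $g\in\mathcal G$ has some $g_0\in\mathcal G_0$ with $\int|g^q-g_0^q|\,dQ\le\theta r^q$.*

For functions with range $[0,1]$, the elementary comparison needs the $\ell_1$ entropy at a radius of order $r^q$, whereas here the radius is of order $r/q$. Rudelson and Vershynin [2006] proved that uniform $L_p$ entropies are equivalent when the combinatorial dimension satisfies a polynomial growth condition. Theorem 3.1 is local, but needs no such condition.

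For a class $\mathcal G$ and $v>0$, define
$$\nu(v):=\sup_{g\in\mathcal G}\#\{i\le N:|g(\mathbf z_i)|>v\}.$$

**Theorem 3.2** *For every $\theta\in(0,1/2]$ there is a constant $B=B_\theta\ge1$ with the following property. Let $\mathcal G$ be a countable class of bounded functions with $\mathrm P\{|g|>v/2\}\le p$ for all $g\in\mathcal G$, where $0<p\le1$. Let $\mathcal E$ be either*
$$D(\mathcal G,v/8)\ln(1/p)\qquad\text{or}\qquad q^2D\Big(\mathcal G,\frac{vp^{1/q}}{Bq}\Big)\ \text{ for some }q\ge2.$$
*Then, for every real $k>0$,*
$$\Pr\{\nu(v)\ge k\}\le e^{B\mathcal E}\Big(\frac{BNp}k\Big)^{(1-\theta)k}.\tag{7}$$

The last factor is a Poisson tail whose parameter is of order $Np$, the mean count for one function. The mean of the supremum does not enter it.

## 4 Bennett-type Generalization Bounds

### 4.1 UEN-based Generalization Bounds

For $\sigma\le s\le1$, put $\Lambda(s):=\ln(es/\sigma)$ and define the effective entropy at level $s$ by
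$$H^*(s):=\Lambda(s)^2\inf_{\sigma\le r\le s}\frac{H(r)}{\max\{\Lambda(s),\,\ln^2(es/r)\}}.\tag{8}$$
The ratio $H^*/\Lambda^2$ is nonincreasing. The choices $r=s$ and $r=\sigma$ give
$$H^*(s)\le\min\{H(s)\Lambda(s),\,H(\sigma)\}.\tag{9}$$
With $\tau(\zeta):=\max\{\zeta,\sigma^2/\zeta\}\ge\sigma$, let
$$\Psi_N(\zeta):=\frac1{\sqrt N}\int_\zeta^\sigma\sqrt{H(r)}\,dr+\frac1N\int_{\tau(\zeta)}^1\frac{H^*(s)}{\ln(es\zeta/\sigma^2)}\,ds.\tag{10}$$
An integral is zero if its lower limit is not below its upper limit. We call the two terms the *Gaussian term* and the *Poisson term*.

A number $\zeta\in[1/N,1]$ is *admissible* if $\Psi_N(\zeta)\le\zeta$. The number $1$ is always admissible. The **threshold** $\xi_N$ is the infimum of the admissible numbers.

**Lemma 4.1** *If $\zeta$ is admissible and $5\zeta\le\zeta'\le1$, then $\Psi_N(\zeta')\le5\zeta$. Hence every number in $(5\xi_N,1]$ is admissible, and multiplying $H$ by $k\ge1$ multiplies $\xi_N$ by at most $5k$.*

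**Proof.** Passing from $\zeta$ to $\zeta'$ can increase (10) only if $\tau(\zeta')<\tau(\zeta)$, which forces $\zeta\le\sigma/2$. The Gaussian term then gives $\sigma^2H(\sigma)\le4N\zeta^2$. By (9), the added range of integration contributes at most $\tau(\zeta)H(\sigma)/N\le4\zeta$. The last assertion follows because replacing $H$ by $kH$ multiplies $\Psi_N$ by at most $k$. ∎

**Theorem 4.2** *For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $\mathcal F$ have range $[0,1]$, variances at most $\sigma^2$ and entropy profile $H$. Then, for every $N\ge1$ and every $\xi\ge C_\eta\xi_N$,*
$$\Pr\Big\{\sup_{f\in\mathcal F}|\mathrm Ef-\mathrm E_Nf|>\xi\Big\}\le\exp\Big\{(1-\eta)N\sigma^2\,\Gamma\Big(\frac\xi{\sigma^2}\Big)\Big\}.\tag{11}$$
*Moreover, $\mathrm E\Delta_N\le C\xi_N$.*

By (9), $\Psi_N\le J(\sigma)/\sqrt N+H(\sigma)/N$, and $1\le H(\sigma)\le J(\sigma)^2/\sigma^2$. Thus the theorem implies (5), under the weaker $\ell_1$ assumption.

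It also contains (4), up to an absolute factor in the deviation. Suppose that the right side of (4) is below one, and put $m=\mathcal N_1(\mathcal F,\xi/8,2N)$. Then $\ln(8m)\le N\xi^2/128$. If $m+1$ functions were more than $\xi$ apart in some $L_1(Q)$, Hoeffding's inequality and a union bound would give $2N$ points on which they are more than $\xi/4$ apart, which is impossible. We may therefore take $H=\ln(8m)$ on $[\xi,1]$ and $H=\infty$ below $\xi$. By (9), the Poisson integrand at $\zeta=\xi$ is at most $\ln(8m)$. Hence $\xi$ is admissible and $\xi_N\le\xi$.

### 4.2 Bennett-type Alternative Expression

**Corollary 4.3** *Let $\epsilon\in(0,1)$ and $x=\ln(1/\epsilon)/N$. With probability at least $1-\epsilon$,*
$$\Delta_N\le\max\Big\{C\xi_N,\ \frac{4x}{\ln(1+\sqrt x/\sigma)}\Big\}.$$

**Proof.** Call the right side $\xi$. Then $\xi/\sigma^2\ge\sqrt x/\sigma$, so $-\sigma^2\Gamma(\xi/\sigma^2)\ge\frac\xi2\ln(1+\xi/\sigma^2)\ge2x$. Apply (11) with $\eta=1/2$. ∎

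### 4.3 Large-deviation Case

Suppose that $\xi/\sigma^2$ is large. Then (11) decays with exponent approximately $N\xi\ln(\xi/\sigma^2)$. When $\xi$ is a fixed multiple of $\mathrm E\Delta_N$, the exponent in (6) is only of order $N\xi$, and that in (4) is of order $N\xi^2$. The gain in the exponent is therefore an unbounded factor.

This gain cannot be deduced from a bound on $\mathrm E\Delta_N$ alone. Let $\mathrm P$ be uniform on $[0,1]$ and let $\sigma^2\le w\le1$. Take the indicators of all finite unions of rational intervals in $[0,w]$ of total length at most $\sigma^2$. Then $X/N\le\Delta_N\le X/N+\sigma^2$ with $X\sim\mathrm{Bin}(N,w)$. The mean is at most $2w$, but the tail does not vanish as $\sigma\to0$.

The factor $1-\eta$ cannot be replaced by a constant above one. Indeed, the Cramér rate of a single indicator with mean $\sigma^2$ is asymptotic to $-\sigma^2\Gamma(\xi/\sigma^2)$ as $\sigma,\xi\to0$.

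## 5 Lower Bounds

The next result shows that the form of (8) and (10) is forced. Define
$$\kappa:=\sup_{\sigma\le r\le s\le1}\frac{H^*(s)\ln(es/r)}{\Lambda(s)H(r)}.$$
For finite $H$, (8) gives $1\le\kappa\le\sqrt{\ln(e/\sigma)}$. By (9), $\kappa=1$ for $H(r)=V\ln(e/r)$, and $\kappa$ is bounded in terms of $\alpha$ for $H(r)=Vr^{-\alpha}$.

**Theorem 5.1** *Let $H$ be finite and nonincreasing, with $H(r)\ge\ln(e/r)$. For every $N$ and $\sigma$ there are a distribution and a finite class $\mathcal F$, with range $[0,1]$ and variances at most $\sigma^2$, such that*
$$\mathrm E\Delta_N\ge c\,\xi_N$$
*and $C\kappa H$ is an entropy profile of $\mathcal F$. If $\xi_N\le\sigma$, then $C\big(H(r)+\ln^2(e/r)\big)$ is also an entropy profile of $\mathcal F$.*

Suppose that (11) holds for this class for all $\xi\ge\xi_0$, and that its right side is at most $1/e$ at $\xi_0$. Convexity bounds the tail by $e^{-\xi/\xi_0}$ for $\xi\ge\xi_0$. Thus $\mathrm E\Delta_N\le2\xi_0$, and $\xi_0\ge c\xi_N/2$.

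By Lemma 4.1, constant factors in the profile do not affect the order of $\xi_N$. The range of deviations in Theorem 4.2 is therefore optimal up to constants in two cases:

- for every finite profile with $H(r)\ge\ln^2(e/r)$, however irregular, whenever $\xi_N\le\sigma$;
- for all $N$ and $\sigma$, when $H(r)\ge\ln(e/r)$ and $\kappa$ is bounded.

## 6 Rates of Convergence

**Corollary 6.1** *(a) If $H(r)=r^{-\alpha}$ with $0<\alpha<2$, then, with constants depending on $\alpha$,*
$$\xi_N\asymp\frac{\sigma^{1-\alpha/2}}{\sqrt N}+\rho_N,\qquad\rho_N:=\begin{cases}N^{-1},&\alpha<1,\\N^{-1}\ln(eN),&\alpha=1,\\N^{-1/\alpha},&\alpha>1.\end{cases}$$
*(b) If $H(r)=V\ln(e/r)$ with $V\ge1$, then $\xi_N\asymp\min\{1,\zeta_0\}$, where $\zeta_0\ln(1+\zeta_0/\sigma^2)=H(\sigma)/N$.*

**Proof.** (a) Here $H^*(s)\asymp s^{-\alpha}\Lambda(s)$. Put $G=\sigma^{1-\alpha/2}/\sqrt N$, $\tau=\tau(\zeta)$ and $u=\sigma/\zeta$. On $[\tau,1]$ the ratio $\Lambda(s)/\ln(es\zeta/\sigma^2)$ is at least $1/2$, and it is at most $1$ if $u\le1$. If $u>1$, it is at most $1+2/\alpha$ for $s\ge\tau u^{\alpha/2}$, and the rest of the integral is at most $\tau^{1-\alpha}u^{\alpha/2}\ln(eu)\lesssim NG^2/\zeta$. Thus
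$$\Psi_N(\zeta)\lesssim G+G^2/\zeta+N^{-1}\int_\zeta^1s^{-\alpha}ds,$$
which gives the upper estimate.

Conversely, let $\zeta$ be admissible, so that $\int_\tau^1s^{-\alpha}ds\lesssim N\zeta$. If $\zeta>\sigma/2$, then $\tau<4\zeta$. Hence $\zeta\gtrsim\rho_N\ge N^{-1/\alpha}$, and so $\zeta\gtrsim G$. If $\zeta\le\sigma/2$, the Gaussian term gives $\zeta\gtrsim G$. Then $\int_\zeta^\tau s^{-\alpha}ds\lesssim NG^2/\zeta\lesssim N\zeta$, and again $\zeta\gtrsim\rho_N$.

(b) Here $H^*\equiv H(\sigma)$. Splitting the range at $\sqrt x$ shows that
$$\int_1^x\frac{dy}{\ln(ey)}\le\frac{4x}{\ln(ex)}\qquad(x\ge1).\tag{12}$$
Hence $\Psi_N(\zeta)\le C\zeta_0$ for $\zeta\ge\zeta_0$. Also $\zeta_0\ge1/(2N)$, so the upper estimate follows. Conversely, let $\zeta\le1/8$ be admissible. The Gaussian term if $\zeta\le2\sigma^2$, and the Poisson term otherwise, give $H(\sigma)/N\lesssim\zeta\ln(1+\zeta/\sigma^2)$. Thus $\zeta\gtrsim\zeta_0$. ∎

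In case (a), the best consequence of (5), allowing $\sigma$ to be enlarged, has $N^{-2/(2+\alpha)}$ in place of $\rho_N$. For example, if $\alpha=1$ and $\sigma=N^{-1/2}$, then (5) and (6) apply from deviations of order $N^{-2/3}$, whereas (11) applies from order $N^{-3/4}$.

These rates are $o(N^{-1/2})$ when $\sigma=\sigma_N\to0$. Zhang [2013] asserts a rate $o(N^{-1/2})$ with no such condition. At a fixed confidence level, the central limit theorem rules this out for any fixed class containing a function of positive variance. The power of $N$ in that paper depends on the deviation, and tends to $-1/2$ as the deviation tends to zero.

## 7 Conclusion

Beyond a multiple of $\xi_N$, a bounded class satisfies essentially the same Bennett inequality as one of its members, and the $\ell_1$ UEN suffices to locate this threshold.

Two limitations remain. The constant $C_\eta$ is large and has not been optimized. When $\xi_N>\sigma$, or when $H$ falls below $\ln^2(e/r)$, the lower bound for an irregular profile may enlarge the entropy by the factor $\kappa\le\sqrt{\ln(e/\sigma)}$. We do not determine the exact threshold in those cases.

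## A Proof of Theorem 3.1

We reveal a small amount of information about a random member of the class and show that it determines an approximate envelope. Step 1 is the pinning argument of Montanari [2008] and Raghavendra and Tan [2012].

By scaling, let $r=1$. It suffices to bound the size of a finite class $\mathcal G$ whose distinct members satisfy $\int|g^q-g'^q|\,dQ>\theta$. Put
$$J=\lceil56/\theta\rceil,\qquad M=e^{2J},\qquad\delta=\frac1{2JMq},\qquad D=D(\mathcal G,\delta).$$
On $\Omega=\mathcal Z\times[e^{-J},\bar y]$ define
$$a(y)=\ln(My)\ge J,\qquad d\mu=\frac{qy^{q-1}}{a(y)}\,dy\,dQ.$$
Choose $\bar y$ larger than every member of $\mathcal G$ and such that $\ell:=JD\mu(\Omega)$ is a positive integer. Every $g\in\mathcal G$ satisfies
$$\int a(y)\mathbf 1\{g(z)>y\}\,d\mu\le1.\tag{13}$$

**Step 1: pinning.** Let $g$ be uniform on $\mathcal G$. Independently of $g$, draw i.i.d. points $\omega_k=(z_k,y_k)$ from $\mu/\mu(\Omega)$, and put $Y_k=\mathbf 1\{g(z_k)>y_k\}$. Let $\mathcal A_i$ be generated by $(\omega_k,Y_k)_{k\le i}$. The conditional Shannon entropies $e_i=\operatorname{Ent}(Y_{i+1}\mid\mathcal A_i,\omega_{i+1})$ are nonincreasing, by exchangeability.

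A bit with mean $\pi$ has entropy at most $\pi\ln(1/\beta)+2\beta$ for any $\beta\in(0,1/2]$. Take $\beta=(My)^{-2q}$, for which $\int\beta\,d\mu\le1$. Then (13) gives $\ell e_0\le3qJD$. By telescoping, there is a deterministic $i\le3qJ\ell$ with $\ell(e_i-e_{i+\ell})\le D$. The mutual information between $g$ and $\mathcal A_i$ is at most
$$ie_0\le9q^2J^2D.\tag{14}$$

Let $\mathcal B$ be generated by $\mathcal A_i$ and $\omega_{i+1},\dots,\omega_{i+\ell}$. Given $\mathcal B$, let $\mathcal K$ be the relative entropy of the law of $(Y_k)_{i<k\le i+\ell}$ with respect to the product of its marginals. The chain rule gives
$$\mathrm E\mathcal K=\ell e_i-\sum_{k=i}^{i+\ell-1}e_k\le D.$$

**Step 2: adding decoy points.** Define the envelope
$$u(z)=\big(4M\,\mathrm E[g(z)^q\mid\mathcal A_i]\big)^{1/(q-1)},\qquad\text{so that}\quad\int u^{q-1}dQ\le4M.$$
Let $I=\{i<k\le i+\ell:y_k>u(z_k)\}$ and $S=\{k\in I:Y_k=1\}$. Write $m_k=My_k$, $a_k=\ln m_k$ and $\pi_k=\Pr\{Y_k=1\mid\mathcal B\}$. Since $(1-1/q)^q\ge1/4$, Markov's inequality gives, for $k\in I$,
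$$\pi_k\le\Pr\{g(z_k)>(1-1/q)y_k\mid\mathcal B\}\le1/m_k.\tag{15}$$
By (13), $\mathrm E\sum_{k\in I}a_k\pi_k\le JD$.

Enlarge $S$ to a set $V$ by adding each $k\in I$, using fresh independent randomness, with probability
$$\frac{(m_k-1)\pi_k}{1-\pi_k}\le m_k\pi_k\le1.$$
Then $\Pr\{k\in V\mid\mathcal B\}=m_k\pi_k$. If the bits had the product law, then, given $V$, its elements would belong to $S$ independently with probabilities $1/m_k$.

Give the point $z_k$, $k\in V$, the weight $a_k/m_k$, and normalize. For this measure choose an $L_1$ $\delta$-net of $\mathcal G$ of size at most $e^D$, depending only on $\mathcal B$ and $V$. For $g'$ in the net put $U(g')=\{k\in V:g'(z_k)>(1-\frac1{2q})y_k\}$, and let
$$\Phi=\max_{g'}\Big(\sum_{k\in S\cap U(g')}a_k-|U(g')|\Big),$$
with $\Phi=0$ if $V$ is empty. Under the product law, given $V$, the exponential of each term in the maximum has mean $\prod_{k\in U(g')}(2-1/m_k)/e\le1$. The variational formula for relative entropy therefore gives
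$$\mathrm E\Phi\le D+\mathrm E\mathcal K\le2D.$$

**Step 3: little mass lies above the envelope.** Let $g'$ be the net member nearest to $g$, let $U=U(g')$, and put
$$W=\Big\{k\in V:|g(z_k)-g'(z_k)|\ge\frac{y_k}{2q}\Big\},\qquad T=\{k\in V:g(z_k)>(1-1/q)y_k\}.$$
The net property gives $\sum_Wa_k\le2qM\delta\sum_Va_k/m_k$, so $\mathrm E\sum_Wa_k\le D$. By (15) and the construction of $V$, $\Pr\{k\in T\mid\mathcal B\}\le2\pi_k$. As $a_k\ge J$, it follows that $\mathrm E|T|\le2D$. Since $S\setminus U\subset W$ and $U\subset T\cup W$,
$$\mathrm E\sum_{k\in S}a_k\le\mathrm E\Phi+\mathrm E|T|+2\,\mathrm E\sum_{k\in W}a_k\le6D.$$
The left side equals $JD\,\mathrm E\int\big(g^q-\max\{u,e^{-J}\}^q\big)_+dQ$. Hence
$$\mathrm E\int(g^q-u^q)_+\,dQ\le7/J\le\theta/8.$$

**Step 4: counting.** Given $\mathcal A_i$, call $g'\in\mathcal G$ *good* if $\int(g'^q-u^q)_+dQ\le\theta/4$. The random function $g$ is good with probability at least $1/2$. Pointwise,
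$$|g_1^q-g_2^q|\le qu^{q-1}|g_1-g_2|+(g_1^q-u^q)_++(g_2^q-u^q)_+.$$
So two distinct good functions are more than $\theta/(8Mq)\ge\delta$ apart in $L_1$ of the probability measure proportional to $u^{q-1}dQ$. There are thus at most $e^D$ good functions, and
$$\operatorname{Ent}(g\mid\mathcal A_i)\le\ln2+D+\tfrac12\ln|\mathcal G|.$$
Together with (14), this gives $\ln|\mathcal G|\le20q^2J^2D$. We may take $A_\theta=2JM$. ∎

## B Proof of Theorem 3.2

We use an enlarged ghost sample, as in Devroye [1982]. Let $B$ be large. We may assume that $BNp\le k\le N$. We may also assume that $k$ is an integer, since rounding it up decreases the right side of (7). Then $p\le1/2$. Extend the sample to $n=N+\lfloor k/p\rfloor$ i.i.d. points, so that $k/p\le n\le2k/p$.

**First choice of $\mathcal E$.** Call $S\subset\{1,\dots,n\}$ *exact* if some $g\in\mathcal G$ has $|g(\mathbf z_i)|>v$ for $i\in S$ and $|g(\mathbf z_i)|\le v/2$ for $i\notin S$.

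Suppose that the exact sets shatter $d'$ indices. There are at least $e^{d'/8}$ binary patterns on these indices with pairwise Hamming distances above $d'/4$. The corresponding functions are more than $v/8$ apart in $L_1$ of the uniform measure on these points. Hence $d'\le d:=8D(\mathcal G,v/8)$. By Sauer's lemma [Sauer, 1972], the number of exact sets is at most
$$\sum_{i\le d}\binom ni\le p^{-d}(1+p)^n\le p^{-d}e^{2k}.$$

Let $\alpha$ be the probability that some $g$ has $|g|>v$ at all of $\mathbf z_1,\dots,\mathbf z_k$. The first such $g$ has $|g|\le v/2$ at all the other points with conditional probability at least $(1-p)^n\ge16^{-k}$. Counting exact sets of size $k$ gives $\binom nk\alpha\,16^{-k}\le p^{-d}e^{2k}$. Since $\binom nk\ge p^{-k}$,
$$\Pr\{\nu(v)\ge k\}\le\binom Nk\alpha\le p^{-d}(16e^3Np/k)^k,$$
which implies (7).

**Second choice of $\mathcal E$.** Put $\psi_g=\min\{1,(2|g|/v-1)_+\}$. If $\nu(v)\ge k$, the first witness $g$ has $\sum_{i\le N}\psi_g^q(\mathbf z_i)\ge k$. By Markov's inequality, its sum over the ghost points is at most $2k$ with conditional probability at least $1/2$. Therefore
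$$\Pr\{\nu(v)\ge k\}\le2\sum_{k'\in\{k,2k,4k,\dots\}}\Pr\Big\{\exists g:\ \sum_{i\le N}\psi_g^q(\mathbf z_i)\ge k',\ \sum_{i\le n}\psi_g^q(\mathbf z_i)\le4k'\Big\}.$$

Fix the $n$ points and permute them at random. Apply Theorem 3.1, with $\theta/4$ and the empirical measure of these points, to the functions $\psi_g$ that satisfy the second condition. Here $r^q=4k'/n\ge p$, and $g\mapsto\psi_g$ is $(2/v)$-Lipschitz. For $B\ge2A_{\theta/4}$ we obtain at most $\exp(A_{\theta/4}\mathcal E)$ representatives, independent of the permutation.

On the event in question, some representative $\psi$ has $\sum_{i\le N}\psi^q(\mathbf z_i)\ge(1-\theta)k'$. For a fixed representative this sum has mean at most $4k'Np/k$. Chernoff's bound holds for sampling without replacement [Hoeffding, 1963, Theorem 4], so the probability is at most $(8eNp/k)^{(1-\theta)k'}$. Summing over the representatives and over $k'$ proves (7) for large $B$. ∎

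## C Proof of Theorem 4.2

We work with $\mathcal G=\mathcal F_0$, whose members are bounded by $1$. Fix $\theta\in(0,1/2]$, and put $B=B_\theta$ and $A=44B$.

**Step 1: one level.** We claim that, for $\sigma\le s\le1$ and $k>0$,
$$\Pr\{\nu(As)\ge k\}\le e^{AH^*(s)}\Big(\frac{AN\sigma^2}{ks^2}\Big)^{(1-\theta)k}.\tag{16}$$
By Chebyshev's inequality, Theorem 3.2 applies with $v=As$ and $p=\sigma^2/s^2$. Let $r\in[\sigma,s]$, $t=\ln(es/r)$ and $\Lambda=\Lambda(s)$.

If $t^2\le\Lambda$, the first choice of $\mathcal E$ and (3) give $\mathcal E\le4\Lambda H(r)$. Otherwise take $q=4\Lambda/t\in[4,4t]$. Then
$$\frac{vp^{1/q}}{Bq}\ge\frac{11se^{-t/2}}t\ge11se^{-t}\ge4r,$$
so the second choice gives $\mathcal E\le32\Lambda^2H(r)/t^2$. Taking the infimum over $r$ proves (16).

**Step 2: small values.** Let $\zeta$ be admissible and $\tau=\tau(\zeta)$. Let $\bar g$ be $g$ truncated to $[-A\tau,A\tau]$, and put $\bar\Delta=\sup_g|\mathrm E\bar g-\mathrm E_N\bar g|$. We show that
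$$\mathrm E\bar\Delta\le CA\zeta.\tag{17}$$
If $\zeta\ge\sigma$, then $\bar\Delta\le2A\zeta$ surely. Assume that $\zeta<\sigma$, so $\tau=\sigma^2/\zeta$. We follow the scheme of Giné and Koltchinskii [2006], with Theorem 3.1 supplying the $\ell_2$ nets.

Work in the empirical $L_2$ norm. Consider a set of truncated functions within distance $r$ of a fixed bounded function $g_0$. Apply Theorem 3.1 with $q=2$ and accuracy $1/64$ to the positive and negative parts of $\bar g-g_0$, and write $A_0=A_{1/64}$. Since $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$, the set splits into at most $\exp\{8A_0D(\mathcal F_0,r/(2A_0))\}$ parts of diameter at most $r/2$.

Put $\hat\sigma^2=\max\{\sigma^2,\sup_g\mathrm E_N\bar g^2\}$ and iterate this splitting from $r_0=8A_0\hat\sigma$. By (3), the entropy at radius $r_02^{-l}$ is at most $16A_0\sum_{i<l}H(\sigma2^{-i})$. Let $m$ be the largest integer with $\sigma2^{-m}\ge\zeta$. For independent random signs $\varepsilon_i$, chaining up to level $m$ gives
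$$\mathrm E_\varepsilon\sup_g\Big|\frac1N\sum_{i\le N}\varepsilon_i\bar g(\mathbf z_i)\Big|\le C\hat\sigma\Big(2^{-m}+\frac1{\sqrt N}\sum_{i<m}2^{-i}\sqrt{H(\sigma2^{-i})}\Big)\le\frac{C\zeta\hat\sigma}\sigma,$$
where the last step uses admissibility. Let $R$ be the expectation of the left side. Symmetrization and contraction [Ledoux and Talagrand, 1991, Theorem 4.12] give $\mathrm E\hat\sigma^2\le\sigma^2+8A\tau R$. Hence $R^2\le C(\zeta^2+A\zeta R)$, and (17) follows from $\mathrm E\bar\Delta\le2R$.

**Step 3: large values and the mean.** Since $\mathrm E(|g|-A\tau)_+\le\sigma^2/\tau\le\zeta$, integration over levels gives
$$\Delta_N\le\bar\Delta+\zeta+\frac AN\int_\tau^1\nu(As)\,ds.\tag{18}$$
For $s\in[\tau,1]$ put $\beta(s)=es\zeta/\sigma^2\ge e$ and
$$k(s)=\frac{AN\sigma^2\sqrt{\beta(s)}}{s^2}+\frac{8AH^*(s)}{\ln\beta(s)},\qquad X_s=\big(\nu(As)-k(s)\big)_+.$$
For $k\ge k(s)$, the right side of (16) is at most $e^{AH^*(s)}\beta(s)^{-k/4}\le\beta(s)^{-k/8}$. Thus
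$$\Pr\{X_s\ge x\}\le\beta(s)^{-x/8}\qquad(x>0).\tag{19}$$
By admissibility,
$$\int_\tau^1k(s)\,ds\le2AN\sigma\sqrt{e\zeta/\tau}+8AN\zeta\le12AN\zeta.\tag{20}$$
Now $\mathrm EX_s\le8$ and $\zeta\ge1/N$. With $\theta=1/2$, (17)–(20) give $\mathrm E\Delta_N\le C\zeta$. Hence $\mathrm E\Delta_N\le C\xi_N$.

**Step 4: the Poisson range.** To prove (11), we may assume that $\xi<1$. Put $\lambda=\xi/\sigma^2$, $\theta=\eta/6$ and $s_1=\theta/(128A)$. We choose large constants $L$, $\lambda_0$ and $C_\eta$, in this order, all depending only on $\eta$.

Suppose that $\lambda\ge\lambda_0$. By Lemma 4.1, $\zeta=\xi/L$ is admissible. Also $\tau=\max\{\xi/L,L/\lambda\}\le s_1/2$. Since $\nu(v)=0$ for $v\ge1$, (18) and (20) give
$$\Delta_N\le\bar\Delta+(1+12A^2)\zeta+\frac AN\int_\tau^{s_1}X_s\,ds+\frac{\nu(As_1)}N.\tag{21}$$
We bound the three random terms.

(i) If $\zeta\ge\sigma$, then $\bar\Delta\le2A\zeta$. Otherwise apply (6) to the truncated class, with $b=2A\sigma^2/\zeta$, $t=\zeta$ and $v=CA^2\sigma^2$, as (17) allows. In either case $\bar\Delta\le CA\zeta$ except with probability
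$$\exp\{-cN\xi\lambda/(AL)^2\}\le\lambda^{-N\xi}.$$

(ii) Put $w=\int_\tau^{s_1}16\,ds/\ln\beta(s)$. By (12),
$$w\le\frac{64s_1}{\ln(es_1\lambda/L)}\le\frac{128s_1}{\ln\lambda}=\frac\theta{A\ln\lambda}.$$
By (19), $\mathrm E\exp\{X_s\ln\beta(s)/16\}\le2$. Jensen's inequality then gives $\mathrm E\exp\{w^{-1}\int_\tau^{s_1}X_s\,ds\}\le2$. So the integral term in (21) exceeds $\theta\xi$ with probability at most $2\lambda^{-N\xi}$.

(iii) By admissibility, some $s\in[s_1/2,s_1]$ satisfies
$$AH^*(s)\le\frac{2AN\zeta}{s_1}\ln\beta(s)\le\theta N\xi\ln\lambda.$$
Apply (16) at this $s$ with $k=(1-2\theta)N\xi$. The base of the power is at most $8A/(\lambda s_1^2)\le\lambda^{-(1-\theta)}$. As $\nu(As_1)\le\nu(As)$,
$$\Pr\{\nu(As_1)\ge(1-2\theta)N\xi\}\le\lambda^{-(1-5\theta)N\xi}.$$

Outside these three events, (21) is at most $CA^2\xi/L+(1-\theta)\xi\le\xi$. Since $N\xi\ge1$,
$$\Pr\{\Delta_N>\xi\}\le4\lambda^{-(1-5\theta)N\xi}\le\lambda^{-(1-\eta)N\xi}.$$
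This implies (11), because $-\Gamma(\lambda)\le\lambda\ln\lambda$ for $\lambda\ge3$.

**Step 5: the remaining range.** Let $\lambda<\lambda_0$ and $\gamma=\eta/3$. For large $C_\eta$, Step 3 gives $\mathrm E\Delta_N\le\gamma\min\{\xi,\sigma^2/2\}$. Apply (6) with $b=1$, $t=(1-\gamma)\xi$ and $v=(1+\gamma)\sigma^2$. Since $-\Gamma(x)/x^2$ decreases,
$$-v\Gamma(t/v)\ge-\frac{(1-\gamma)^2}{1+\gamma}\,\sigma^2\Gamma(\lambda)\ge-(1-\eta)\sigma^2\Gamma(\lambda).$$
This proves (11). ∎

## D Proof of Theorem 5.1

We first build a class for a single level. Random complexes were used for a related problem on shatter functions by Bukh and Goaoc [2019]. The count of cliques follows Kleitman and Winston [1982].

**Lemma D.1** *Let $\ell\ge1$ and $1/p\ge3$ be integers, and put $L=\ln(1/p)$. Suppose that*
$$0\le a\le L/2,\qquad0<y\le e^{-a},\qquad4Ny\ln(2e^2y/p)\le\ell L.$$
*Then some finite probability space carries a family $\mathcal C$ of sets of measure at most $p$ with*
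$$\mathrm E\max_{S\in\mathcal C}(\mathrm E_N-\mathrm E)\mathbf 1_S\ge y/30-p.$$
*For $t\ge0$ and $t'=\min\{t,L\}$, its $\ell_1$ UEN at radius $e^{-t}$ is at most $\ell(1+t')$. If $a>0$, it is also at most $t'+2\ell t'^2/a+C\ell L/a$.*

**Proof.** Take $m=\ell/p$ equally likely points, and join pairs independently with probability $\rho=e^{-a/\ell}$. The family $\mathcal C$ will consist of the cliques with at most $\ell$ vertices, including the empty one, in a suitable realization.

*Sparsity.* For $a>0$, put $K=C_0L/a$ with $C_0$ a large absolute constant. Call the graph *sparse* if every nonempty vertex set $W$ contains a vertex with at most $\max\{K\ell,\sqrt\rho\,|W|\}$ neighbors in $W$. For $a=0$, regard the complete graph as sparse.

A violating set has size $w>K\ell$ and edge density above $\gamma=\max\{K\ell/w,\sqrt\rho\}$. The binary relative entropy satisfies $\mathrm{kl}(\gamma,\rho)\ge c\gamma\ln(1/\rho)$. For $\rho\le e^{-4}$ this follows from $\mathrm{kl}(\gamma,\rho)\ge\gamma\ln(\gamma/(e\rho))$. Otherwise it follows from the Hellinger bound $\mathrm{kl}(\gamma,\rho)\ge(\sqrt{1-\rho}-\sqrt{1-\sqrt\rho})^2$.

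By Chernoff's bound, a given set of size $w$ is therefore violating with probability at most $\exp\{-cKa(w-1)/2\}$. There are at most $(em/w)^w\le e^{2Lw}$ such sets. For large $C_0$, the graph is sparse with probability at least $7/8$.

*Entropy.* Given a probability measure $Q$, let $W$ be the set of vertices of mass at least $e^{-t}/\ell$. Then $|W|\le\ell e^{t'}$, and the members of $\mathcal C$ inside $W$ form an $e^{-t}$-net. The number of subsets of $W$ with at most $h$ elements is at most
$$e^{t'h}(1+e^{-t'})^{|W|}\le e^{t'h+\ell}.$$
Taking $h=\ell$ gives the first entropy bound.

Now let $a>0$ and let the graph be sparse. Encode a clique in $W$ as follows. While more than $K\ell$ vertices remain, take the first vertex of minimum degree in the remaining graph. If it is outside the clique, delete it. Otherwise mark it and keep only its neighbors.

Each mark either ends the procedure or shrinks the remaining set by the factor $\sqrt\rho$. So there are at most $h=1+2\ell t'/a$ marks. The marked set determines the whole run, and the rest of the clique lies in the final set. Hence there are at most $e^{t'h+\ell}2^{K\ell}$ cliques in $W$, which gives the second bound.

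*Deviation.* We may assume that $y\ge p$. Put $j=\lceil Ny/\ell\rceil\le N$, and call a vertex *heavy* if it receives at least $j$ sample points. Since $N/m\le j$, a vertex is heavy with probability at least
$$\binom Njm^{-j}(1-1/m)^N\ge\Big(\frac N{e^2jm}\Big)^j.$$
If $j=1$, the expected number of heavy vertices is at least $N/e^2$. If $j\ge2$, then $j\le2Ny/\ell$, and the hypothesis makes the displayed probability at least $e^{-L/2}$. In both cases the expected number is at least $e^a\mu$, where $\mu:=Ny/(e^2j)\le\ell$.

Let $Y$ be the size of the largest heavy clique, capped at $\ell'=\lceil\mu\rceil\le\ell$. Until the cap is reached, a greedy search accepts each heavy vertex with conditional probability at least $\rho^\ell=e^{-a}$. So $Y$ stochastically dominates $\min\{\ell',X\}$, where $X$ counts the heavy vertices after an independent thinning chosen to make $\mathrm EX=\mu$.

Multinomial counts are negatively associated [Joag-Dev and Proschan, 1983], so $\mathrm EX^2\le\mu+\mu^2$. The inequality $\min\{\ell',X\}\ge X-X^2/(4\ell')$ now gives $\mathrm EY\ge\mu/2$. If $\ell'=1$, then $Y$ does not depend on the graph. Otherwise $Y\le2\mu$, and graphs that are not sparse contribute at most $\mu/4$. Thus $\mathrm EY\ge\mu/4$ for some fixed sparse graph. For this graph,
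$$\mathrm E\max_S\mathrm E_N\mathbf 1_S\ge\frac{j\mu}{4N}\ge\frac y{30}.\qquad∎$$

**Combining levels.** Let $\mathcal S\subset(0,1]$ be a finite set of levels whose ratios are powers of two. Given families $\mathcal C_s$ on separate probability spaces, define on their product
$$\mathcal F=\Big\{\tfrac14\sum_{s\in\mathcal S}s\,\mathbf 1_{S_s}:S_s\in\mathcal C_s\Big\}.$$
Its range lies in $[0,1]$, its variances are at most $\sum_ss^2\max_{S\in\mathcal C_s}\mathrm P(S)$, and
$$\mathrm E\Delta_N\ge\tfrac14\sum_ss\,\mathrm E\max_{S\in\mathcal C_s}(\mathrm E_N-\mathrm E)\mathbf 1_S.\tag{22}$$
Since $\sum_{s\le r}s\le2r$ and $\sum_{s>r}r^2/s\le2r$,
$$\ln\mathcal N_1(\mathcal F,r,n)\le\sum_{s>r}\ln\mathcal N_1\big(\mathcal C_s,(r/s)^2,n\big).\tag{23}$$

Given positive numbers $b_s$, call a level $s$ a *record* if $b_{2^ls}\le(2/3)^lb_s$ for every larger level $2^ls$. If $s'=2^ls$ is the smallest record with $s'\ge s$, then $sb_s\le(3/4)^ls'b_{s'}$. So the records carry at least a quarter of $\sum_ssb_s$.

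Put $\zeta=\xi_N$. Since $\Psi_N$ is continuous, either $\zeta=1/N$ or one of the two terms of $\Psi_N(\zeta)$ is at least $\zeta/2$.

**Case 1: $\zeta=1/N$.** Take the indicators of singletons among $m\ge\max\{2N,\sigma^{-2}\}$ equally likely points, together with the zero function. Then $\Delta_N\ge1/(2N)$, and the UEN is at most $\ln(e/r)$.

**Case 2: the Gaussian term is at least $\zeta/2$.** Start from the levels $\sigma2^{-j}>\zeta/2$, $j\ge1$, and keep the records for $b_s=\sqrt{H(s)}$. They satisfy $\sum_ss\sqrt{H(s)}\ge\zeta\sqrt N/8$. Let $\mathcal C_s$ consist of all subsets of $m=\lceil2H(s)\rceil$ equally likely points.

The expected maximum in (22) equals $\frac m{2N}\mathrm E|X-\mathrm EX|$ with $X\sim\mathrm{Bin}(N,1/m)$. Hölder's inequality with the fourth moment gives $\mathrm E|X-\mathrm EX|\ge v/\sqrt{1+3v}$, where $v=\operatorname{Var}X$. The expected maximum is therefore at least $c\min\{1,\sqrt{H(s)/N}\}$. As every level exceeds $\zeta/2$, we get $\mathrm E\Delta_N\ge c\zeta$. The variances are at most $\sigma^2$, and the record property bounds (23) by $CH(r)$.

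**Case 3: the Poisson term is at least $\zeta/2$.** Put $x_s=s\zeta/\sigma^2$ and $b_s=H^*(s)/\ln(ex_s)$. Start from the levels $2^j\tau(\zeta)<1$, $j\ge0$, and keep the records. Since $H^*/\Lambda^2$ is nonincreasing, $b_{s'}\le4b_s$ for $s\le s'\le\min\{2s,1\}$. Hence the records satisfy $\sum_ssb_s\ge N\zeta/32$.

Put $d_s=H^*(s)/\Lambda(s)$. The assumption $H(r)\ge\ln(e/r)$ gives $d_s\ge1$. With $\varepsilon=10^{-6}$, apply Lemma D.1 at level $s$ with
$$\ell_s=\lceil d_s\rceil,\qquad\frac1{p_s}=\Big\lceil\frac{x_ss^2}{\varepsilon\sigma^2}\Big\rceil,\qquad y_s=\min\Big\{\frac\zeta{2s},\ \frac{b_s}{4N\ln(15/\varepsilon)}\Big\}.$$
Take $a_s=\Lambda(s)/2$ if $\zeta\le\sigma$, and $a_s=0$ otherwise.

We check the hypotheses. Since $1\le x_s\le s^2/\sigma^2$, we have $\Lambda(s)\le\ln(1/p_s)\le C\Lambda(s)$. Also $y_s\le e^{-a_s}$ and $y_s/p_s\le x_s^2/\varepsilon$. The latter gives
$$4Ny_s\ln(2e^2y_s/p_s)\le b_s\ln(ex_s)=H^*(s)\le\ell_s\ln(1/p_s).$$

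Summing geometric series gives $\sum_ss^2p_s\le2\varepsilon\sigma^2$ and $\sum_ssp_s\le2\varepsilon\zeta$. So the variances are at most $\sigma^2$, and (22) yields
$$4\,\mathrm E\Delta_N\ge\frac\zeta{3840\ln(15/\varepsilon)}-2\varepsilon\zeta\ge c\zeta.$$

It remains to bound (23), which is zero if no record exceeds $r$. Otherwise let $s_*$ be the smallest record above $r$, and put $r'=\max\{r,\sigma\}$ and $t_s=\ln(es/r')$. For a record $s=2^ls_*$ with $l\ge0$,
$$d_s\le(2/3)^l(1+l)\,d_{s_*},\qquad t_s\le(1+l)\,t_{s_*},\qquad\Lambda(s)\ge\Lambda(s_*).$$
The first entropy bound of Lemma D.1 shows that (23) is at most
$$C\sum_{s>r}d_st_s\le Cd_{s_*}t_{s_*}\le C\kappa H(r).$$
If $\zeta\le\sigma$, the second bound shows that it is at most
$$C\sum_{s>r}\Big(t_s+d_s\max\Big\{1,\frac{t_s^2}{\Lambda(s)}\Big\}\Big)\le C\ln^2(e/r)+Cd_{s_*}\max\Big\{1,\frac{t_{s_*}^2}{\Lambda(s_*)}\Big\}.$$
By (8), the last term is at most $CH(r')\le CH(r)$. ∎
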